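# The swapping greedy algorithm for goal-oriented linear Bayesian optimal experimental design: Worst-case complexity and a near-optimal variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen, and Ghattas place sensors for a predicted quantity of interest by a swapping greedy algorithm. Its objective, the goal-oriented expected information gain (EIG), is cheap to evaluate because two matrices have small ranks $k$ and $l$. We ask whether these ranks also control the length and the outcome of the search, and show that they do not. Already for a model with two scalar parameters ($k=l=1$), the algorithm can take $2^{r/2}$ loops to place $r$ sensors, predicting its output is PSPACE-complete, and that output can be arbitrarily poor. For a scalar goal, exchanging up to $q$ sensors at once guarantees exactly the fraction $\max(0,1-l/q)$ of the optimal EIG. We then give a simple remedy. If the classical EIG is mixed into the objective with weight $4k/r$, and $r\ge 4k+6l$, then polynomially many single swaps reach a design within $k(k+3l+1)/r$ nats of the goal-oriented optimum. This needs no assumption on noise or conditioning, and $l$ may be replaced by an effective rank.

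## 1. Introduction

Sensors are often installed to support a particular prediction, for which much of the model parameter is a nuisance. Goal-oriented optimal experimental design (GOOED) therefore maximizes the information gained about a quantity of interest (QoI). For linear Gaussian models, Wu, Chen, and Ghattas [15] express this EIG through a goal matrix $\mathbf H_d^\rho$ and a nuisance matrix $\Delta\mathbf H_d$. They compress these offline to ranks $k$ and $l$, and then optimize online by a swapping greedy algorithm, an exchange method of Fedorov type [2, 8]. In their experiments it stops after two or three loops, and it finds the optimum in the cases checked by exhaustive search. They prove no bound on either the number of loops or the quality of the result.

Guarantees are known for related criteria. Madan, Singh, Tantipongpipat, and Xie [11] show that exchange methods work well for D-optimality and can fail for A-optimality. They repair the latter when sensors may be repeated. Lau and Zhou [10] treat designs without repetition. Their exchange guarantee for A-optimality requires a well-conditioned near-optimal design, and their unconditional guarantee rounds a convex relaxation. For a Bayesian scalar goal, Dereziński, Liang, and Mahoney [5] obtain a posterior variance within a factor $1+\epsilon$ of optimal by randomized rounding. They require $r=\Omega(d_{\rm eff}/\epsilon+\epsilon^{-2}\log(1/\epsilon))$, where $d_{\rm eff}$ is the effective dimension of the whole problem.

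As for running time, predicting the outcome is PSPACE-complete for Max-Cut local search [13], the simplex method [7], and the $k$-means method [12]. In those results the dimension grows with the instance. In fixed dimension, $k$-means is known to take exponentially many steps [14]. We know of no result of either kind for an exchange method with a fixed number of model parameters.

Here we ask whether the two ranks that make each evaluation cheap also make the search short and its result good.

**Contributions.** First, we show that the algorithm of [15], with its own initialization, simulates polynomial-space computation on a model with two parameters. Two is the least possible number. Second, we determine the exact worst-case quality of designs that are optimal under exchanges of up to $q$ sensors, for a scalar goal. There is no guarantee at all until $q$ exceeds $l$. Third, we show that single swaps suffice for goals of any dimension after a small change of objective. For a scalar goal, this gives a variance factor $1+\epsilon$ with $r=O((1+l_{\rm eff})/\epsilon)$, where $l_{\rm eff}\le\min(l,d_{\rm eff})$. This removes the term $\epsilon^{-2}\log(1/\epsilon)$ from the budget in [5], and uses neither a relaxation nor randomness.

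Section 2 gives the background, Section 3 the main results, and Section 4 the examples that establish sharpness.

## 2. Background

### 2.1. Linear Bayesian inverse problem

The $d$ candidate sensors, indexed by $[d]=\{1,\dots,d\}$, measure
$$\mathbf y=\mathbf F_d\mathbf m+\boldsymbol\epsilon .$$
The parameter $\mathbf m$ is Gaussian with covariance $\mathbf\Gamma_{\rm pr}$. The noise $\boldsymbol\epsilon$ is independent of $\mathbf m$ and Gaussian, with diagonal covariance $\mathbf\Gamma_{\rm n}\succ0$. The QoI is $\boldsymbol\rho=\mathbf P\mathbf m$, with prior covariance $\mathbf\Sigma_{\rm pr}\succ0$. Following [15], set
$$\mathbf H_d^\rho=\mathbf F_d\mathbf\Gamma_{\rm pr}\mathbf P^*\mathbf\Sigma_{\rm pr}^{-1}\mathbf P\mathbf\Gamma_{\rm pr}\mathbf F_d^*,\qquad 
\Delta\mathbf H_d=\mathbf F_d\mathbf\Gamma_{\rm pr}\mathbf F_d^*-\mathbf H_d^\rho .$$
Both matrices are positive semidefinite. Let $k\ge1$ and $l$ be their ranks. If they have been truncated, our results apply to the truncated matrices and the resulting approximate EIG.

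Choose vectors $a_i=(b_i,n_i)\in\mathbb R^k\times\mathbb R^l$ such that
$$\big(\mathbf\Gamma_{\rm n}^{-1/2}\mathbf H_d^\rho\mathbf\Gamma_{\rm n}^{-1/2}\big)_{ij}=b_i^Tb_j,\qquad 
\big(\mathbf\Gamma_{\rm n}^{-1/2}\Delta\mathbf H_d\mathbf\Gamma_{\rm n}^{-1/2}\big)_{ij}=n_i^Tn_j .$$
Conversely, every family $(a_i)$ comes from a model. Take identity prior and noise covariances, let $\mathbf F_d$ have rows $a_i^T$, and let $\boldsymbol\rho$ be the first $k$ coordinates of $\mathbf m\in\mathbb R^{k+l}$. All our constructions have this form.

### 2.2. Expected information gain

A design is a set $S\subset[d]$ of $r<d$ distinct sensors. For any $S\subseteq[d]$, put
$$M_S=I_{k+l}+\sum_{i\in S}a_ia_i^T,\qquad N_S=I_l+\sum_{i\in S}n_in_i^T,$$
and let $C_S$ be the Schur complement of $N_S$ in $M_S$. By [15, Sections 2.2 and 3.2] and the identity $\det(I+AB)=\det(I+BA)$, the classical and goal-oriented EIG are
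$$\Psi(S)=\tfrac12\log\det M_S,\qquad \Psi^\rho(S)=\tfrac12\log\frac{\det M_S}{\det N_S}=\tfrac12\log\det C_S. \tag{2.1}$$
We write $\Psi^\rho_{\rm opt}$ for the largest value of $\Psi^\rho$ over designs.

Completing the square gives, for every $X\in\mathbb R^{l\times k}$,
$$C_S\preceq I_k+X^TX+\sum_{i\in S}(b_i-X^Tn_i)(b_i-X^Tn_i)^T, \tag{2.2}$$
with equality at $X_S=N_S^{-1}\sum_{i\in S}n_ib_i^T$. In particular $0\le\Psi^\rho\le\Psi$. For $k=1$ we have $\Psi^\rho=\frac12\log(1+f)$, where
$$f(S)=\min_{x\in\mathbb R^l}\Big(|x|^2+\sum_{i\in S}(b_i-n_i^Tx)^2\Big). \tag{2.3}$$

The *effective nuisance rank* is
$$l_{\rm eff}=\operatorname{tr}\big(I_l-N_{[d]}^{-1}\big)=\sum_i\frac{\lambda_i}{1+\lambda_i}\le l,$$
where the $\lambda_i$ are the eigenvalues of $\mathbf\Gamma_{\rm n}^{-1/2}\Delta\mathbf H_d\mathbf\Gamma_{\rm n}^{-1/2}$.

### 2.3. Swapping greedy algorithm

The leverage score of sensor $i$ is the squared norm of row $i$ in an orthonormal basis matrix for the range of $\mathbf H_d^\rho$. For $k=1$ and unit noise, it is proportional to $b_i^2$.

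> **Algorithm 2.1** (swapping greedy [15]).
> 1. Fill positions $1,\dots,r$ with the $r$ sensors of largest leverage score, in decreasing order.
> 2. Perform a *loop*: for $t=1,\dots,r$, put in position $t$ the sensor that maximizes $\Psi^\rho$, choosing among its current occupant and all unselected sensors.
> 3. Repeat step 2 until a loop leaves the design unchanged.

Ties go to the current occupant, and otherwise to the smallest index.

## 3. Analysis of swapping greedy optimization

### 3.1. Number of loops

If $k=1$ and $l=0$, then $f(S)=\sum_{i\in S}b_i^2$. The largest unselected value of $b_i^2$ never increases during a loop, so one loop finds the optimum. This covers all models with one parameter. With two parameters the situation is very different.

**Theorem 3.1.** *Consider models with $k=l=1$, identity prior and noise covariances, and rational $\mathbf F_d\in\mathbb Q^{d\times2}$.*

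*(a) For every even $r$, there is such a model with $d=2r$, whose entries have bit length polynomial in $r$, on which Algorithm 2.1 performs exactly $2^{r/2}$ loops.*

*(b) Given such a model, a budget $r$, and a sensor, it is PSPACE-complete to decide whether that sensor belongs to the output of Algorithm 2.1.*

*Proof.* We first establish two lemmas about the following process. A *sum game* has players $t=1,\dots,r$. Player $t$ has a nonincreasing response $\phi_t:\mathbb Z\to\mathbb Z$ with finitely many values, called moves. It is specified by its moves and jump points. Every player starts at its largest move. In one *round*, the players update their moves in order by
$$x_t\leftarrow\phi_t\Big(\sum_{u\ne t}x_u\Big).$$
We say that player $t$ *sees* this sum. The potential used in the first lemma is of the kind known for games with strategic substitutes [6].

**Lemma 3.2.** *From a sum game with $r\ge2$ players, one can compute in polynomial time a model as in Theorem 3.1 with one sensor $(t,v)$ for each move $v$ of each player $t$. After any number of loops, position $t$ holds the sensor $(t,x_t)$, where $x_t$ is the move after the same number of rounds.*

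*Proof.* Let player $t$ have moves $v_1>v_2>\cdots$. Let $h_a$ be the half-integer at which $\phi_t$ drops from $v_a$ to $v_{a+1}$. Define
$$\alpha_t(v_1)=0,\qquad \alpha_t(v_{a+1})=\alpha_t(v_a)+(h_a+v_{a+1})^2-(h_a+v_a)^2 .$$
Passing from $v_a$ to $v_{a+1}$ changes $\alpha_t(v)-(y+v)^2$ by $2(v_a-v_{a+1})(y-h_a)$. Hence, for each integer $y$, the move $\phi_t(y)$ maximizes this expression, with a margin of at least one.

Take an integer $\mu>r+\max_{t,v}|\alpha_t(v)|$ and a large integer $K$. For the sensor $i=(t,v)$, set
$$A_i=\alpha_t(v)+2\mu(v-v_1)-t,\qquad w_i=v+(2t-r-1)K+\mu/r,$$
where $v_1$ is the largest move of player $t$. Define
$$Q(S)=\sum_{i\in S}A_i-\Big(\sum_{i\in S}w_i\Big)^2 .$$

Call $S$ *proper* if it contains exactly one sensor $(t,x_t)$ of each player. Then $\sum_{i\in S}w_i=\mu+\sum_tx_t$, and so
$$Q(S)=\sum_t\alpha_t(x_t)-\Big(\sum_tx_t\Big)^2+\text{constant},$$
independently of $K$. Replacing a sensor of player $t$ by one of another player $u$ adds the term $2(u-t)K$ to $\sum w_i$. We take $K$ so large that every design obtained in this way has $Q$ at least one below that of every proper design. In a proper design, the best choice under $Q$ for the position of player $t$ is then its response in the game, with a margin of at least one.

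Now put $b_i=1+\varepsilon^2A_i/2$ and $n_i=\varepsilon w_i$. By (2.3),
$$f(S)=\sum_{i\in S}b_i^2-\frac{(\sum_{i\in S}b_in_i)^2}{1+\sum_{i\in S}n_i^2}=r+\varepsilon^2Q(S)+O(\varepsilon^4). \tag{3.1}$$
The implied constant is polynomial in $r$, $\max|A_i|$, and $\max|w_i|$. For small rational $\varepsilon>0$, all $b_i$ are positive, and $f$ makes the same choices as $Q$. Both $K$ and $\varepsilon$ can be taken with polynomial bit length.

Finally, the largest move of player $t$ has $A_i=-t$, while every other move has $A_i<-r$. The leverage scores therefore put the largest move of player $t$ in position $t$. ∎

The second lemma programs a sum game. Consider a Boolean circuit with nodes $1,\dots,G$ in topological order. The first $N$ nodes are the inputs $s_1,\dots,s_N$. The others are NAND gates with two incoming wires, possibly from the same node. Let $o_g(s)$ be the value of node $g$.

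Given integers $\tau_1,\dots,\tau_N$ and $\omega_1,\dots,\omega_G$, with $\omega_g\ge0$ at the gates, put $p(s)=\sum_g\omega_go_g(s)$. Define $T(s)$ as follows. Find the first index $i$ with $s_i=0$ and $p(s)\le\tau_i$, set that bit to one, and set all later bits to zero. If there is no such index, let $T(s)=s$.

**Lemma 3.3.** *One can construct in polynomial time a sum game with $N+G$ players, the first $2N$ of which have two moves each, with the following properties.*

1. *After each round, the moves encode a string $s\in\{0,1\}^N$ and the number of true incoming wires at every gate on input $s$.*
2. *Every round after the first replaces $s$ by $T(s)$.*
3. *The first round produces $0\cdots01$ if there are no gates and $\tau_N=0$. It produces $0\cdots0$ if some gate feeds another gate.*

*Proof.* We store the circuit in the digits of one integer, as in subset-sum reductions. Let
$$\Omega=1+\sum_g|\omega_g|+\max_i|\tau_i|,\qquad W_g=20^{G+1-g}\,\Omega,\qquad V_g=\omega_g+\sum_{g\to h}W_h,$$
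where the last sum runs over the wires leaving $g$. Then
$$\Omega+4\sum_{h>g}W_h<W_g/2,\qquad |V_g|<W_g. \tag{3.2}$$

The first $N$ players hold the bits. Bit player $i$ plays $s_iW_i$, and chooses $s_i=1$ exactly when it sees a sum of at most $\tau_i$.

They are followed by one player for each node, in order. The player of node $g$ has a digit $c$. At an input, $c\in\{0,1\}$ and we put $o(c)=c$. At a gate, $c\in\{0,1,2\}$ and we put $o(0)=o(1)=1$ and $o(2)=0$. On seeing $y$, the player chooses the digit nearest to $y/W_g$, taking the smaller in a tie, and plays
$$-cW_g+o(c)V_g .$$
By (3.2), this move is strictly decreasing in $c$ and has absolute value at most $2W_g$. All responses are therefore nonincreasing.

*Property 1.* Suppose the bit players have just chosen $s$. Let $c_g$ be $s_g$ at an input, and the number of true incoming wires at a gate. Assume inductively that each node $h<g$ has chosen $c_h$. The players preceding node $g$ then sum to
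$$c_gW_g+\sum_{h>g}c_h'W_h+\sum_{h<g}\omega_ho_h(s)$$
for some $c_h'\in\{0,1,2\}$. The later players contribute at most $2\sum_{h>g}W_h$ in absolute value, whatever their moves. By (3.2), node $g$ chooses $c_g$. At the end of the round all the terms $W_g$ have cancelled, and the sum of all moves is $p(s)$.

*Property 2.* In the next round, as long as no bit has changed, bit player $i$ sees $p(s)-s_iW_i$. A one therefore stays a one, and a zero changes exactly when $p(s)\le\tau_i$. Once bit $i$ has changed, every later bit player sees at least $p(s)+W_i-\sum_{h>i}W_h$. This exceeds every threshold, so all later bits become zero.

*Property 3.* Initially all bits are one and all digits are zero. Thus the input nodes play $0$, and each gate plays $V_g\ge0$. Each bit player $i<N$ sees at least $W_N$ and chooses zero. Bit player $N$ then sees $\sum_{g>N}V_g$. This is zero if there are no gates, and is at least $W_G>\tau_N$ if some gate feeds another. ∎

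We now prove (a). Let $N=r/2$, use no gates, and set
$$\omega_i=-2^i,\qquad \tau_i=-\sum_{j=i+1}^N2^j .$$
Since $\sum_{j\le i}2^j<2^{i+1}$, we have $p(s)\le\tau_i$ exactly when all bits after $i$ are one. So $T$ adds one to the binary number $s_1\cdots s_N$, until all bits are one. Round $j$ ends at the number $j$ for $1\le j<2^N$, and round $2^N$ is the first to change nothing. The game has $r$ players with two moves each, and Lemma 3.2 gives (a).

For (b), membership in PSPACE follows by running the algorithm in exact rational arithmetic. For hardness, we reduce from the evaluation of a quantified Boolean formula $\mathsf Q_1s_1\cdots\mathsf Q_Ns_N\,\varphi(s)$.

Call index $i$ *open* at $s$ if $s_i=0$ and either $\mathsf Q_i=\exists$ and $\varphi(s)$ is false, or $\mathsf Q_i=\forall$ and $\varphi(s)$ is true. Let $p(s)$ be the last open index, or $N+1$ if there is none. Build a polynomial-size circuit with gates computing the binary digits of $p$. Give those gates the corresponding powers of two as weights, and all other nodes weight zero. Include a gate $g_*$ with both wires coming from a gate that computes $\varphi$. With $\tau_i=i$, the map $T$ sets the last open bit and clears the later ones. The iteration starts from $0\cdots0$.

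We claim the following for every prefix $u$ of length $j$. Started at $(u,0,\dots,0)$, the iteration keeps the prefix $u$ until it first reaches a string with no open index beyond $j$. At that string, $\varphi$ equals the value of the quantified subformula with prefix $u$.

The claim is immediate for $j=N$. For $j<N$, apply it inductively to $(u,0)$. If index $j+1$ is not open at the resulting string, the value found settles the quantifier $\mathsf Q_{j+1}$. Otherwise the iteration moves to $(u,1,0,\dots,0)$. The value of the subformula is then that of this second branch, and the claim for $(u,1)$ completes the induction.

Taking $j=0$, the iteration stops at a string where $\varphi$ is the value of the whole formula. The output design contains the sensor for digit $2$ of $g_*$ exactly when the formula is true. ∎

The theorem also holds for the classical EIG $\Psi$, if the ordered initial design is part of the input. Replace $A_i$ by $A_i-(1+r)w_i^2$ in the definition of $b_i$, leaving $Q$ unchanged. Then
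$$\det M_S=(1+f(S))\Big(1+\sum_{i\in S}n_i^2\Big)=1+r+\varepsilon^2Q(S)+O(\varepsilon^4),$$
which takes the place of (3.1). Thus the same behavior occurs in Bayesian D-optimal design with two parameters.

The improvements in these examples are exponentially small, so a stopping tolerance, which [15] mentions as an option, would end the search early. A tolerance does not ensure a good design, however, and we turn to this next.

### 3.2. Exchanging several sensors

A design is *$q$-swap optimal* if no exchange of at most $q$ sensors increases $\Psi^\rho$. Algorithm 2.1 returns a 1-swap optimal design.

**Theorem 3.4.** *Let $k=1$. Every $q$-swap optimal design $S$ satisfies*
$$\Psi^\rho(S)\ge\max(0,1-l/q)\,\Psi^\rho_{\rm opt}.$$
*For every $l$ and $q$, no larger constant is valid for all models and budgets.*

*Proof.* For a positive semidefinite matrix $M$ on $\mathbb R\times\mathbb R^l$, let
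$$h(M)=\min_x\,(1,-x)^TM(1,-x).$$
This function is nonnegative, monotone, and superadditive. Write $B_J=\sum_{i\in J}a_ia_i^T$. We need a version of the backward elimination argument of [1, 4] that includes a prior.

**Lemma 3.5.** *Let $M_0\succeq0$ have a positive definite nuisance block, and let $l<p\le n=|J|$. Put $\beta=(p-l)/(n-l)$. Then some $J'\subseteq J$ of size $p$ satisfies*
$$h(\beta M_0+B_{J'})\ge\beta\,h(M_0+B_J).$$

*Proof.* The case $p=n$ is trivial. It suffices to treat $p=n-1$ and iterate, since the factors $\beta$ telescope.

Let $M=\beta M_0+B_J$, with nuisance block $N$ and minimizer $x$. Put $g_i=(b_i-n_i^Tx)^2$ and $\nu_i=n_i^TN^{-1}n_i$ for $i\in J$. Then $\nu_i<1$ and $\sum_J\nu_i\le l$. The least-squares deletion formula is
$$h(M-a_ia_i^T)=h(M)-\frac{g_i}{1-\nu_i}.$$
For some $i$, the last fraction is at most
$$\frac{\sum_Jg_j}{\sum_J(1-\nu_j)}\le\frac{\sum_Jg_j}{n-l}=(1-\beta)\sum_Jg_j .$$
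For that $i$,
$$h(M-a_ia_i^T)\ge\beta\Big((1,-x)^TM_0(1,-x)+\sum_Jg_j\Big)\ge\beta\,h(M_0+B_J).\qquad∎$$

We may assume $q>l$. Let $O$ be an optimal design and $n=|O\setminus S|$. If $n\le q$, then $S$ is optimal. Otherwise put
$$M_0=\operatorname{diag}(0,I_l)+B_{S\cap O},\qquad \beta=\frac{q-l}{n-l},\qquad \beta'=\frac{n-q-l}{n-l}.$$
Lemma 3.5 selects $q$ sensors of $O\setminus S$ with factor $\beta$. If $\beta'>0$, it also selects $n-q$ sensors of $S\setminus O$ with factor $\beta'$. If $\beta'\le0$, select these $n-q$ sensors arbitrarily.

Together with $S\cap O$, the selected sensors form a design $S'$ that differs from $S$ by $q$ exchanges. Since $\beta+\max(0,\beta')\le1$, the properties of $h$ give
$$f(S)\ge f(S')\ge\beta f(O)+\beta'f(S).$$
As $1-\beta'=q/(n-l)$, we obtain $f(S)\ge(1-l/q)f(O)$. Concavity of $x\mapsto\log(1+x)$ transfers this bound to $\Psi^\rho$. Sharpness is proved in Section 4.2. ∎

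### 3.3. A blended criterion

Searching over exchanges of more than $l$ sensors is impractical unless $l$ is very small. Single swaps fail because a sensor that measures the nuisance may help only after other sensors have been added. We reward such a sensor in advance by using
$$\Psi_\theta=(1-\theta)\Psi^\rho+\theta\Psi=\tfrac12\log\det M_S-\tfrac{1-\theta}2\log\det N_S .$$
This criterion uses the same two determinants as (2.1), so it needs no further model solves. Weighted combinations of design criteria are classical [3], and local search on a modified objective is known as non-oblivious local search [9].

> **Algorithm 3.1** (blended swapping).
> 1. Set $\theta=4k/r$ and $\delta=2k/r^2$, and start from any design.
> 2. Run the loops of Algorithm 2.1 on $\Psi_\theta$, accepting a swap only if it gains more than $\frac12\log(1+\delta)$.
> 3. Stop when a loop accepts no swap.

**Theorem 3.6.** *If $r\ge4k+6l_{\rm eff}$, then Algorithm 3.1 makes at most $2r^2\Psi([d])/k$ swaps, and its output $S$ satisfies*
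$$\Psi^\rho_{\rm opt}-\Psi^\rho(S)\le\frac{k\,(k+3l_{\rm eff}+1)}{r}. \tag{3.3}$$

*Proof.* We have $\theta\le1$ and $0\le\Psi_\theta\le\Psi([d])$. Each swap gains more than $\frac12\log(1+\delta)\ge\delta/4$, which bounds the number of swaps.

To prove (3.3), we sum Fedorov's exchange identity over subsets of the design, following the analyses of D-optimality in [10, 11]. Let $e_i=b_i-X_S^Tn_i$ for all $i\in[d]$, and put
$$\gamma_{ij}=e_i^TC_S^{-1}e_j,\qquad \nu_{ij}=n_i^TN_S^{-1}n_j,\qquad \gamma_i=\gamma_{ii},\qquad \nu_i=\nu_{ii}.$$
Block inversion gives $a_i^TM_S^{-1}a_j=\gamma_{ij}+\nu_{ij}$. Fix an unselected sensor $j$ with the largest value of $\gamma_j$.

Since $\sum_Se_ie_i^T\preceq C_S$ and $\sum_Sn_in_i^T\preceq N_S\preceq N_{[d]}$, we have
$$\sum_{i\in S}\gamma_i\le k,\qquad \sum_{i\in S}\nu_i\le l_{\rm eff},\qquad \sum_{i\in S}\gamma_{ij}^2\le\gamma_j,\qquad \sum_{i\in S}\nu_{ij}^2\le\nu_j . \tag{3.4}$$
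We also have
$$\sum_{i\in S}(\gamma_i\gamma_j-\gamma_{ij}^2)\le(k-1)\gamma_j, \tag{3.5}$$
with every term nonnegative. For $\gamma_j>0$, this follows by taking the trace of $C_S^{-1/2}(\sum_Se_ie_i^T)C_S^{-1/2}\preceq I$ on the orthogonal complement of $C_S^{-1/2}e_j$. For $\gamma_j=0$ it is trivial.

*Step 1: the optimality gap.* Let $O$ be an optimal design. Applying (2.2) to $O$ with $X=X_S$ gives
$$C_O\preceq C_S+\sum_{i\in O\setminus S}e_ie_i^T-\sum_{i\in S\setminus O}e_ie_i^T .$$
By concavity of $\log\det$, and because $|O\setminus S|=|S\setminus O|$,
$$2\big(\Psi^\rho_{\rm opt}-\Psi^\rho(S)\big)\le\sum_{i\in O\setminus S}\gamma_i-\sum_{i\in S\setminus O}\gamma_i\le\sum_{i\in S}\max(0,\gamma_j-\gamma_i). \tag{3.6}$$

*Step 2: the stopping condition.* Exchanging $i\in S$ for $j$ multiplies $\det N_S$ and $\det M_S$, respectively, by
$$R_N=(1-\nu_i)(1+\nu_j)+\nu_{ij}^2,\qquad 
R_M=(1-\nu_i-\gamma_i)(1+\nu_j+\gamma_j)+(\nu_{ij}+\gamma_{ij})^2 .$$
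No swap is accepted at $S$, and $0<R_N\le1+\nu_j$. The weighted arithmetic–geometric mean inequality therefore gives
$$R_M\le(1+\delta)R_N^{1-\theta}\le\theta+(1-\theta)R_N+\delta(1+\nu_j).$$
Expanding, and dropping the term $-\theta\nu_{ij}^2$ on the right, we obtain
$$\gamma_j-\gamma_i-\delta\le(\theta+\gamma_j)\nu_i+(\gamma_i\gamma_j-\gamma_{ij}^2)-\nu_j\big[\theta(1-\nu_i)-\gamma_i-\delta\big]-2\nu_{ij}\gamma_{ij}. \tag{3.7}$$

For $J\subseteq S$, let $c_J=\sum_{i\in J}[\theta(1-\nu_i)-\gamma_i-\delta]$, and suppose $c_J>0$. By Cauchy–Schwarz and (3.4), the last two terms of (3.7), summed over $J$, are at most
$$-c_J\nu_j+2\Big(\nu_j\sum_{i\in J}\gamma_{ij}^2\Big)^{1/2}\le\frac1{c_J}\sum_{i\in J}\gamma_{ij}^2 .$$
This eliminates $\nu_j$, which may be arbitrarily large, and it is where $\theta>0$ is needed. With (3.4) and (3.5), we get
$$\sum_{i\in J}(\gamma_j-\gamma_i-\delta)\le(\theta+\gamma_j)l_{\rm eff}+(k-1)\gamma_j+\frac1{c_J}\sum_{i\in J}\gamma_{ij}^2 . \tag{3.8}$$

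*Step 3: a bound on $\gamma_j$.* Take $J=S$. The assumption on $r$ gives
$$c_S\ge\theta(r-l_{\rm eff})-k-r\delta=k\Big(3-\frac{4l_{\rm eff}+2}{r}\Big)\ge1 .$$
The last term of (3.8) is then at most $\gamma_j$, and so
$$(r-l_{\rm eff}-k)\gamma_j\le k+r\delta+\theta l_{\rm eff}=\frac kr\,(r+4l_{\rm eff}+2).$$
Since $r\ge6l_{\rm eff}+2k+2$, it follows that $\gamma_j\le2k/r=\theta/2$.

*Step 4: the sensors of low score.* Now take $J=\{i\in S:\gamma_i+\delta<\gamma_j\}$, and let $Z=\sum_{i\in J}(\gamma_j-\gamma_i-\delta)$. We claim that
$$Z\le(\theta+\gamma_j)l_{\rm eff}+k\gamma_j . \tag{3.9}$$
This is clear if $Z\le\theta l_{\rm eff}$. Otherwise $J$ is nonempty, and Step 3 gives
$$c_J\ge|J|(\theta-\gamma_j)+Z-\theta l_{\rm eff}>|J|\gamma_j>0 .$$
Also $\sum_J\gamma_{ij}^2\le\sum_J\gamma_i\gamma_j\le|J|\gamma_j^2$. The last term of (3.8) is again at most $\gamma_j$, which proves (3.9).

The right side of (3.6) is thus at most
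$$Z+r\delta\le\frac{6k\,l_{\rm eff}+2k^2+2k}{r},$$
and (3.3) follows. ∎

Since $\Psi([d])$ is the logarithm of a determinant, the number of swaps is polynomial in the bit length of the vectors $a_i$. For a scalar goal, (3.3) says that the posterior variance is within a factor $\exp((6l_{\rm eff}+4)/r)$ of the best possible. The algorithm does not need to know $l_{\rm eff}$. Any further swaps that increase $\Psi^\rho$ preserve (3.3).

## 4. Examples

In this section we evaluate three families of models analytically. We write $u_1,u_2,\dots$ for coordinate vectors.

### 4.1. Failure of single swaps

Let $k=l=1$, $r\ge2$, and $R>2$. The candidates $(b_i,n_i)$ are a signal sensor $(R,R^2)$, a reference sensor $(0,R^2)$, and $r$ weak sensors $(2/R,0)$.

By (2.3), each weak sensor adds $4/R^2$ to $f$. The signal sensor without the reference adds $R^2/(1+R^4)<R^{-2}$. The reference without the signal adds nothing. Together they add at least $R^2/2$.

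Algorithm 2.1 starts with the signal sensor in position 1 and weak sensors elsewhere. Its first step replaces the signal sensor by the remaining weak sensor, and no later swap helps. Hence its output satisfies
$$\Psi^\rho(S)\le\frac{2r}{R^2},\qquad\text{while}\qquad \Psi^\rho_{\rm opt}\ge\frac12\log\Big(1+\frac{R^2}2\Big).$$
As $R\to\infty$, the first quantity tends to zero and the second to infinity. On the same models, Algorithm 3.1 loses at most $5/r$ nats for every $R$, provided $r\ge10$.

### 4.2. Sharpness for multiple swaps

For $l=0$ the constant in Theorem 3.4 is one, so let $r>l\ge1$. Fix $\kappa>\max(0,1-l/q)$, and take the following candidates:

- $r$ weak sensors $(\sqrt\kappa,0)$;
- $r-l$ signal sensors $(1,Ru_1)$;
- $l$ reference sensors $(0,R^2(u_a-u_{a+1}))$ for $a=1,\dots,l$, with $u_{l+1}=0$.

Each weak sensor adds $\kappa$ to $f$. Suppose a design contains $m$ signal sensors.

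If reference $a$ is missing, choose $x=(u_1+\dots+u_a)/R$ in (2.3). This shows that the signal and reference sensors together add at most $l/R^2$.

If all references are present, their terms in (2.3) sum to at least $R^4x_1^2/l$. The joint contribution then lies between $\min_y[m(1-y)^2+R^2y^2/l]$ and $m$, so it tends to $m$ as $R\to\infty$.

Let $S$ consist of the weak sensors. An exchange of $p$ sensors, with $1\le p\le q$, loses $p\kappa$ and gains at most $\max(0,p-l)+o(1)$. This is a net loss for large $R$, so $S$ is $q$-swap optimal. It has $f(S)=r\kappa$, while the other $r$ sensors give $f\to r-l$.

Multiplying all $b_i$ by $\eta>0$ multiplies $f$ by $\eta^2$ and preserves swap optimality. As $\eta\to0$, ratios of $\Psi^\rho$ tend to ratios of $f$. No guarantee can therefore exceed $r\kappa/(r-l)$. Letting $r\to\infty$ and $\kappa\downarrow\max(0,1-l/q)$ completes the proof of Theorem 3.4.

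### 4.3. Sharpness for the blended criterion

Let $k$ divide $r$, let $1\le l<r$, and fix any $\theta\in(0,1]$. Take $r$ copies of $(Bu_c,0)$ for each $c=1,\dots,k$, and one sensor $(0,Ru_a)$ for each $a=1,\dots,l$.

For fixed $B$ and large $R$, every maximizer $S$ of $\Psi_\theta$ contains all $l$ nuisance sensors. By concavity of the logarithm,
$$\Psi^\rho_{\rm opt}-\Psi^\rho(S)\ge\frac k2\log\frac{1+B^2r/k}{1+B^2(r-l)/k},$$
which exceeds $kl/(2r)$ for large $B$. Thus no positive blending weight improves the term $3k\,l_{\rm eff}/r$ in (3.3) by more than a constant factor. Section 4.1 shows that weight zero gives no bound at all.

## 5. Conclusions

The low ranks that make the goal-oriented EIG cheap to evaluate do not by themselves control the swapping greedy algorithm. With two parameters, it can run for exponentially many loops, evaluate quantified Boolean formulas, or return an almost uninformative design. For a scalar goal, exchanges on the original objective have a guarantee exactly when their size exceeds the nuisance rank. Mixing in the classical EIG with weight $4k/r$ makes single swaps sufficient, with the same offline computation. The resulting loss has the best possible order among such blends when $k\le l_{\rm eff}$.

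The lower bounds are worst-case statements, and are consistent with the good behavior observed in [15]. It remains open whether the term $k^2/r$ in (3.3) is necessary, and whether small random perturbations of the model make the number of loops of Algorithm 2.1 polynomial.
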